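# Prices at Four Auction Sizes Identify Smooth First-Price Auctions with Risk-Averse Bidders and Additive Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies first-price and Dutch auctions in which only the price and the number of bidders are recorded. Bidders share an unknown concave utility function. Each valuation is the sum of an independent private component, with a positive density on a compact interval, and an arbitrarily distributed common component that only the bidders observe. If participation is exogenous and the primitives are sufficiently smooth, prices at any four auction sizes identify both distributions and the utility function over the range of equilibrium gains. There are no exceptional structures. Two sizes suffice generically, but not always.

A minimum-distance estimator over a bounded smoothness class is uniformly consistent. At generic structures, if the characteristic function of the common component has a polynomial lower bound, the estimator converges at a polynomial rate whose exponent tends to 1/2 as smoothness grows. With affiliated private components, prices give sharp bounds on the seller's profit under a coprimality condition and a monotonicity condition.

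**JEL Classification:** C14, C57, D44.

**Keywords:** First-price auction, Dutch auction, risk aversion, unobserved heterogeneity, transaction prices, deconvolution.

## 1 Introduction

A seller who sets a reserve price needs to know how bidders feel about risk and how their valuations are related. In first-price auctions, existing methods learn about risk aversion by comparing auctions of different sizes. They learn about dependence by comparing bids within an auction. The second comparison is often impossible: a Dutch auction produces one bid, and many sealed-bid records keep only the winning one.

This paper shows that the first comparison can do both jobs. A valuation is the sum of a common component and a private component, and bidders have a common concave utility function. All three primitives are nonparametric and do not vary with the number of bidders. The private component has a smooth positive density on a compact interval. The common component needs no density, no moments and no upper bound. There are four results.

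1. With enough derivatives, prices at any four auction sizes identify every such structure, with utility identified over the range of equilibrium gains. If bidders are known to be risk neutral, two consecutive sizes are enough (Theorem 1).
2. Two sizes identify the structure whenever two Laplace transforms have no common zero. This condition is generic, and it cannot be dropped (Theorem 2).
3. A minimum-distance estimator over a bounded smoothness class is uniformly consistent with four sizes, or under the generic condition. Under that condition and a polynomial lower bound on the characteristic function of the common component, it estimates utility at the rate $L^{-S/(2S+2\kappa)}$. Here $L$ counts auctions, $S$ measures smoothness, and $\kappa$ does not depend on $S$ (Theorem 3).
4. If the private components are affiliated, the no-common-zero condition still separates the common component from the price. When risk-neutral pseudo-values are increasing, the seller's profit then has sharp, explicit bounds (Theorem 4).

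Guerre, Perrigne, and Vuong (2009) identified the utility function from exogenous participation. Zincenko (2018) constructed a nonparametric estimator and derived its rate. Both work mainly with independent values. Zincenko closes by asking whether the price-based approach of Aradillas-López, Gandhi, and Quint (2013), developed for ascending auctions, can partially identify profits in first-price auctions with risk aversion and correlated values. Theorem 4 gives such bounds. Theorem 1 gives point identification when the correlation comes from an additive common component.

Measurement-error methods for unobserved heterogeneity use at least two bids per auction (Krasnokutskaya, 2011; Hu, McAdams, and Shum, 2013; Cho, Luo, and Xiao, 2024). So do Grundl and Zhu (2019), who allow risk aversion. Hernández, Quint, and Turansick (2020) use prices and variation in participation, but in ascending auctions, where bids do not depend on utility. Guerre and Luo (2026) use winning bids in risk-neutral first-price auctions with an unobserved number of bidders, and allow additive heterogeneity from parametric families. They exploit the two boundary features of the winning-bid density that are also used here. To my knowledge, Theorem 1 is new even under risk neutrality.

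Several tools are borrowed. Removing a common component by cross-multiplying transforms appears in Cho et al. (2024). In signal processing, the same relation and a no-common-zero condition identify finite filters (Xu, Liu, Tong, and Kailath, 1995). The stability proof adapts a device of Hörmander (1967). The new step in Theorem 1 is to show that equilibrium bidding leaves only a rational factor undetermined, and then that equilibrium at four sizes rules out every such factor.

Section 2 presents the model. Sections 3 and 4 treat identification and estimation, and Section 5 treats reserve prices. Section 6 concludes. Proofs are in the appendices.

## 2 Auction Model and Data

### 2.1 The First-Price Auction

One object is sold to $n\ge2$ bidders without a reserve price. Bidder $k$ values it at $\Theta+Z_k$. All bidders observe $n$ and $\Theta$, whose law $\mu$ is any probability measure on $[0,\infty)$. The private components $Z_k$ are independent draws from a distribution $F$ on $[0,\bar v]$, with density $f$ and quantile function $v$. The lower endpoint $0$ is a location normalization.

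A winner with monetary gain $y$ receives $U(y)$, and a loser receives $U(0)=0$. The function $U$ is increasing and concave. Put $\lambda=U/U'$ and $\phi=\lambda^{-1}$. Since $(\log U)'=1/\lambda$, the function $\phi$ determines $U$ up to scale.

**Definition 1.** For an integer $S\ge1$, let $\Xi_S$ be the set of pairs $(\phi,v)$ such that:

- $\phi$ is a $C^{S+1}$ bijection of $[0,\infty)$ with $0<\phi'\le1$;
- $v\in C^{S+1}[0,1]$, $v(0)=0$ and $v'>0$.

Give $\Xi_S$ the topology of $C^{S+1}$ convergence on compact sets.

These are the regularity conditions of Guerre et al. (2009). Write $\rho=\phi'(0)\in(0,1]$. Constant relative risk aversion corresponds to $\phi(u)=\rho u$.

**Observation 1** (Guerre et al., 2009, Theorem 1 and Lemma 3). *There is a unique symmetric equilibrium. A bidder whose private component has rank $\alpha$ bids $\Theta+b_n(\alpha)$, where $b_n\in C^{S+1}[0,1]$, $b_n(0)=0$, $b_n'>0$, and*

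$$v=b_n+\phi(R_n),\qquad R_n(\alpha)=\frac{\alpha b_n'(\alpha)}{n-1}.\tag{1}$$

*On $(0,1]$, $b_n$ is strictly increasing in $n$ and $R_n$ is strictly decreasing in $n$.*

Dividing (1) by $\alpha$ and letting $\alpha\to0$ gives

$$b_n'(0)=v'(0)\,\frac{n-1}{n-1+\rho}.\tag{2}$$

### 2.2 The Data

**Assumption 1.** The sample $\{(Y_l,I_l):l=1,\dots,L\}$ consists of independent copies of the equilibrium price $Y$ and the number of bidders $I$. The support $\mathcal I\subset\{2,3,\dots\}$ of $I$ is finite and has at least two elements. The common component is independent of $(I,Z_1,\dots,Z_I)$.

**Assumption 2.** Given $I=n$, the auction follows Section 2.1, with a pair $(\phi,v)\in\Xi_S$ that does not depend on $n$.

Throughout, $p<q$ are the two smallest elements of $\mathcal I$, and $i=\sqrt{-1}$. Put $\bar R=\max R_p$. Then $\bar y=\phi(\bar R)$ is the largest gain that any winner receives.

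Given $I=n$, the price is $\Theta+W_n$. The variable $W_n$ has c.d.f. $H_n=G_n^n$, where $G_n=b_n^{-1}$. Its density $h_n$ is supported on $[0,\bar b_n]$, where $\bar b_n=b_n(1)$. Define

$$M_n(z)=E\,e^{-zW_n}\quad(z\in\mathbb C),\qquad \chi(t)=E\,e^{-it\Theta}\quad(t\in\mathbb R).$$

Call a density $h$ on $[0,\bar b]$ *$n$-regular* if it is $C^1$ there, $h(\bar b)>0$, and $h(b)/b^{n-1}$ has a positive finite limit at zero. Write

$$x=\operatorname{Re}z,\qquad \omega=(1+|z|^2)^{1/2},\qquad X_n=\omega^{n-1}e^{-x\bar b_n},\qquad N=1+X_p+X_q.$$

**Lemma 1.** *Let Assumption 2 hold, and put $c_n=n!/b_n'(0)^n$ and $d_n=h_n(\bar b_n)$.*

1. *The density $h_n$ is $n$-regular, and $x^nM_n(x)\to c_n$ as $x\to+\infty$.*
2. *The number $\ell_n=(n-1)/\bar b_n$ is strictly increasing in $n$.*
3. *If $S\ge q$, then for $n\in\{p,q\}$ and $|z|\to\infty$,*
$$z^nM_n(z)=c_n-d_nz^{n-1}e^{-z\bar b_n}+o(1+X_n).$$
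4. *If $S\ge q$, there is $c>0$ such that $\omega^p|M_p|+\omega^q|M_q|\ge cN$ outside some disc.*

*Proof.* Appendix A.1. □

The large zeros of $M_n$ lie near the curve $x=\ell_n\log|z|$. Because competition lowers markups, these curves differ across auction sizes. Hence $M_p$ and $M_q$ share only finitely many zeros.

## 3 Nonparametric Identification

A structure $(\phi,v,\mu)$ is *identified* if every structure that satisfies Assumptions 1–2 and generates the same conditional price distributions has the same $\mu$, the same $v$, and the same $\phi$ on $[0,\bar R]$. The last requirement says that $U$ is determined up to scale on $[0,\bar y]$. Utility at larger gains does not enter (1).

One auction size is never enough. For $t\in(0,1)$, the pair $(t\phi,\;b_n+t\phi(R_n))$ generates the same bids as $(\phi,v)$.

### 3.1 Identification of Every Structure

**Theorem 1.** *Let Assumptions 1–2 hold with $S\ge q$.*

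1. *If $\#\mathcal I\ge4$, every structure is identified.*
2. *If $\#\mathcal I=3$, every structure is identified unless $\rho$ belongs to a countable set that depends only on $\mathcal I$.*
3. *If bidders are known to be risk neutral and $q=p+1$, every $(v,\mu)$ is identified.*

*Proof.* Appendix A.2. □

For example, if $\mathcal I=\{2,3,4,5\}$, it suffices that $f$ has three continuous derivatives and $\lambda$ has four.

To see the argument, mark a competing structure with tildes. Equal price distributions mean that $\chi(t)M_n(it)=\tilde\chi(t)\tilde M_n(it)$. All four factors are nonzero near $t=0$. By analytic continuation,

$$K=\tilde M_n/M_n\quad\text{is the same meromorphic function for all }n\in\mathcal I.\tag{3}$$

Lemma 1 forces $K$ to be rational. If $K\not\equiv1$, its expansion at infinity prescribes how the lowest bids differ between the two structures. The first-order condition (1) can absorb that difference at no more than three auction sizes.

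### 3.2 Two Auction Sizes

Call a structure *coprime* if $M_p$ and $M_q$ have no common complex zero. This property does not involve $\mu$.

**Theorem 2.** *Let Assumptions 1–2 hold with any $S\ge1$.*

1. *Every coprime structure is identified. Competing structures need not be coprime.*
2. *The coprime pairs $(\phi,v)$ form a dense $G_\delta$ subset of $\Xi_S$.*
3. *For every $\mathcal I=\{p,q\}$, some structure with infinitely differentiable $(\phi,v)$ is not identified.*

*Proof.* Appendix A.3. □

## 4 Nonparametric Estimation

The identification proofs use analytic continuation, which in general is very unstable. This section shows that at coprime structures it costs only a fixed number of derivatives.

### 4.1 Population Criterion

Fix constants $\bar C$ and $\bar C'$. The parameter space $\mathcal T$ consists of the candidates $\tau=(\tilde\phi,\tilde v)\in\Xi_S$ with the following properties:

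- $\tilde v$ and all $\tilde b_n$, $n\in\mathcal I$, have $C^{S+1}$ norm at most $\bar C$ and first derivative at least $1/\bar C$;
- on $[0,\bar C+1]$, $\tilde\phi$ has $C^{S+1}$ norm at most $\bar C'$ and first derivative at least $1/\bar C'$.

Any given element of $\Xi_S$ belongs to $\mathcal T$ for suitable constants. Define

$$Q(\tau)=\sum_{n\in\mathcal I\setminus\{p\}}\Big\|E[\tilde h_p(\cdot-Y)\mid I=n]-E[\tilde h_n(\cdot-Y)\mid I=p]\Big\|_{L^2(\mathbb R)}.$$

At the true parameter, both terms inside the norm equal the density of the independent sum $\Theta+W_p+W_n$. Thus $Q$ vanishes there, and $\mu$ need not be estimated.

**Assumption 3.** For some $c>0$ and $\beta\ge0$, $|\chi(t)|\ge c(1+|t|)^{-\beta}$ for all $t$.

Gamma distributions and degenerate distributions satisfy this condition. Put

$$\kappa=(2\beta+1)(2q+1)(p+q+2).$$

**Lemma 2.** *Let Assumptions 1–2 hold with $S\ge q+1$ and $(\phi,v)\in\mathcal T$.*

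1. *If $\#\mathcal I\ge4$ or the structure is coprime, then $\tilde b_n\to b_n$ in $C^S$ along every sequence in $\mathcal T$ with $Q\to0$.*
2. *If the structure is coprime and Assumption 3 holds, there is $C$ such that*
$$\max_{n\in\{p,q\}}\|\tilde b_n-b_n\|_{C^1}\le C\,Q(\tau)^{S/(S+\kappa)}\qquad\text{for all }\tau\in\mathcal T.$$

*Proof.* Appendix A.4. □

### 4.2 The Estimator and Its Rate

Let $\hat Q$ replace the conditional expectations in $Q$ by sample averages. Let $(\hat\phi,\hat v)\in\mathcal T$ be any candidate at which $\hat Q\le\inf_{\mathcal T}\hat Q+L^{-1/2}$. This definition involves neither a bandwidth nor $\beta$.

Let $\hat U$ and $\hat f$ be the implied utility function and density. Fix $y_0\in(0,\bar y)$ and $w_0\in(0,\bar v)$, and normalize $U(y_0)=\hat U(y_0)=1$. Write $\|\cdot\|_A$ for the supremum norm on $A$.

**Theorem 3.** *Under the conditions of Lemma 2, part 1, each of the four errors below tends to zero in probability. Under the conditions of part 2,*

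$$\|\hat\phi-\phi\|_{[0,\bar R]}+\|\hat U-U\|_{[0,y_0]}+\|\hat v-v\|_{[0,1]}=O_P\big(L^{-S/(2S+2\kappa)}\big),$$

$$\|\hat f-f\|_{[0,w_0]}=O_P\big(L^{-(S-1)/(2S+2\kappa)}\big).$$

*Proof.* Appendix A.5. □

With all bids observed, no covariates and no common component, the exponent in Theorem 1 of Zincenko (2018) is $S/(2S+3)$, up to a logarithm. The exponent here has the same form, with a much larger constant that I have not optimized. The result holds at each fixed structure and is not claimed to be uniform across structures.

## 5 Profits and Reserve Prices

Suppose that $E\Theta<\infty$. The seller values the object at $v_0$ and sets a reserve price $r\ge v_0$. Let $\Pi_n(r)$ be the expectation of price minus $v_0$, counted as zero when there is no sale.

Let $\Lambda(w)$ be the reverse hazard rate at $w$ of the highest rival private component, given that a bidder's own component is $w$. Equilibrium bids net of $\Theta$ solve

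$$s'(w)=\Lambda(w)\,\lambda(w-s(w)).\tag{4}$$

If $a=r-\Theta\le0$, the reserve does not bind and $s(0)=0$. Otherwise bidders with $w<a$ abstain, and the others use the solution $s_a$ with $s_a(a)=a$.

Solutions of (4) do not cross, so $s(w)\le s_a(w)\le w$. A reserve price therefore only reduces gains. Under Assumption 2, computing $\Pi_n$ for $n\ge p$ requires $\lambda$ only on $[0,\bar y]$. Whenever the structure is identified, so are the profit function and the set of optimal reserve prices.

Now allow the private components themselves to be dependent.

**Assumption 4.** Given $I=n$, the vector $(Z_1,\dots,Z_n)$ has a symmetric, affiliated, strictly positive $C^\infty$ density on $[0,\bar v_n]^n$. The function $\phi$ is $C^\infty$ and as in Definition 1. Both may depend on $n$. Bids solve (4), and the no-reserve solution is $C^\infty$ on $[0,\bar v_n]$ with $s'>0$.

Define $W_n=s(\max_kZ_k)$, and define $H_n$, $h_n$ and $M_n$ from $W_n$. Put $G_n=H_n^{1/n}$ and

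$$\xi_n(b)=b+\frac{nH_n(b)}{(n-1)h_n(b)}.$$

When $\xi_n'>0$, let $\bar\Pi_n(r)$ be the profit with risk-neutral bidders, common component law $\mu$, and independent private components with quantile function $\xi_n\circ G_n^{-1}$.

**Theorem 4.** *Let Assumptions 1 and 4 hold, and suppose that $M_p$ and $M_q$ have no common zero. Then $\mu$ and every $H_n$ are identified. If also $E\Theta<\infty$ and $\xi_n'>0$, then for every $r\ge v_0$,*

$$E\big[(Y-v_0)1\{Y\ge r\}\mid I=n\big]\;\le\;\Pi_n(r)\;\le\;\bar\Pi_n(r).$$

*The bounds are sharp: the upper bound and every value strictly between the bounds are attained by observationally equivalent models.*

*Proof.* Appendix A.6. □

Thus the familiar calculation, which assumes independence and risk neutrality, gives the most optimistic forecast once the common component has been removed. If $\mu$ is known, for instance because there is no common component, the same proof gives sharp bounds from a single auction size.

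This is a first-price counterpart of the upper bound in Aradillas-López et al. (2013). Grundl and Zhu (2023) obtain related bounds from an overbidding restriction. As in Haile and Tamer (2003), any optimal reserve $r\ge v_0$ must satisfy $\bar\Pi_n(r)\ge E[(Y-v_0)^+\mid I=n]$. I do not claim that this last set is sharp.

## 6 Concluding Remarks

Under exogenous participation and additive separability, losing bids are not needed to distinguish risk aversion, private information and unobserved heterogeneity. For smooth primitives, four auction sizes always suffice, and two suffice generically.

Three questions remain open. I do not know whether identification actually fails at the exceptional values in part 2 of Theorem 1. The optimal rate of estimation is unknown. Finally, the proofs rely on additivity and on a private density that is positive at both ends of a compact support, and I do not know how far these conditions can be weakened.

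## A Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. The following classical facts are used (Koosis, 1988; Levin, 1996).

- **(F1)** An entire quotient of two entire functions of exponential type has exponential type. A zero-free entire function of exponential type equals $e^{az+a'}$.
- **(F2)** (Paley–Wiener) An entire function of exponential type that is square integrable on the imaginary axis is the Laplace transform of a compactly supported $L^2$ function.
- **(F3)** (Titchmarsh) For nonzero compactly supported complex measures on $\mathbb R$, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.
- **(F4)** (Phragmén–Lindelöf) Let $\Gamma$ be the Laplace transform of an integrable function supported in $[0,a]$. If $|\Gamma|\le\varepsilon$ on the imaginary axis, then $|\Gamma(z)|\le\varepsilon\max\{1,e^{-ax}\}$.

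Auxiliary lemmas are proved in Appendix B.

**Lemma A.1.** *Let $b_n$ and $\tilde b_n$ be increasing $C^1$ solutions of (1) for $(\phi,v)$ and $(\tilde\phi,\tilde v)$, both vanishing at zero. Then*
$$\|\tilde b_n-b_n\|_{[0,1]}\le\|\tilde v-v\|_{[0,1]}+\|\tilde\phi-\phi\|_{[0,\max R_n]}.$$
*The same holds on initial subintervals. In particular, any such solution is the equilibrium.*

The next lemma is a quantitative form of the recursion in Guerre et al. (2009). By Observation 1 and (2), $\vartheta=\sup_{(0,1]}R_q/R_p<1$. Also, $R_p(\alpha)\ge c\alpha$.

**Lemma A.2.** *Let $\eta$ be continuous with $\eta(0)=0$, and let $k\ge1$ and $u_0\le\bar R$. Suppose that $|\eta(R_p)-\eta(R_q)|\le aR_p^k$ at every $\alpha$ with $R_p(\alpha)\le u_0$. Then $|\eta(u)|\le au^k/(1-\vartheta)$ on $[0,u_0]$.*

To prove identification, it suffices to show that $K\equiv1$ in (3). In that case $\tilde b_n=b_n$. Equation (1) and Lemma A.2 with $a=0$ give $\tilde\phi=\phi$ on $[0,\bar R]$, and hence $\tilde v=v$. Finally, $\tilde\chi=\chi$ because the zeros of $M_n$ are isolated.

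### A.1 Proof of Lemma 1

1. The function $G_n$ is $C^{S+1}$ with positive derivative. Thus $h_n\in C^S$, $d_n>0$, and $h_n(b)\sim c_nb^{n-1}/(n-1)!$ at zero. The limit of $x^nM_n(x)$ follows by dominated convergence.

2. We have $1/\ell_n=\int_0^1R_n(\alpha)\alpha^{-1}d\alpha$, which is strictly decreasing in $n$.

3. Integrating by parts $n$ times gives
$$z^nM_n(z)=\sum_{j=0}^{n-1}z^{n-1-j}\big[h_n^{(j)}(0)-h_n^{(j)}(\bar b_n)e^{-z\bar b_n}\big]+\int_0^{\bar b_n}h_n^{(n)}(b)e^{-zb}db.$$
Here $h_n^{(j)}(0)=0$ for $j<n-1$, and $h_n^{(n-1)}(0)=c_n$. The integral is $o(1+e^{-x\bar b_n})$, as one sees by approximating $h_n^{(n)}$ in $L^1$ by a $C^1$ function.

4. By part 2,
$$\frac{\log X_q}{\bar b_q}-\frac{\log X_p}{\bar b_p}=(\ell_q-\ell_p)\log\omega\to\infty.$$
Consider a sequence with $|z|\to\infty$. If $X_q$ stays bounded, then $X_p\to0$, so $N$ is bounded and $\omega^p|M_p|\to c_p$. If $X_q\to\infty$, then eventually $X_p\le X_q^{\bar b_p/\bar b_q}\le X_q$, so $N\le3X_q$, while $\omega^q|M_q|\sim d_qX_q$. Every sequence has a subsequence of one of these two kinds. □

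### A.2 Proof of Theorem 1

The proof uses only (3) and the fact that both pairs belong to $\Xi_S$.

*Step 1: $K$ is rational.* A pole of $K$ is a common zero of $M_p$ and $M_q$. A zero of $K$ is a common zero of $\tilde M_p$ and $\tilde M_q$. By Lemma 1, there are finitely many of each. By (F1), $K$ is $e^{az}$ times a rational function. Since $K(x)\to\tilde c_n/c_n\in(0,\infty)$ as $x\to+\infty$, we must have $a=0$. Thus $K$ is rational, and $K(\infty)=\tilde c_n/c_n$ for every $n\in\mathcal I$.

*Step 2: $K(\infty)=1$.* By (2), for every $n\in\mathcal I$,

$$\log K(\infty)=n\log\frac{v'(0)}{\tilde v'(0)}+\int_\rho^{\tilde\rho}\Big(1+\frac{1-y}{n-1+y}\Big)dy.$$

Both $\rho$ and $\tilde\rho$ lie in $(0,1]$. If they differ, the right side is strictly convex or strictly concave in $n$, so it cannot take one value three times. Hence $\tilde\rho=\rho$ in parts 1 and 2. In part 3 this equality is assumed. Two values of $n$ now give $\tilde v'(0)=v'(0)$ and $K(\infty)=1$.

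*Step 3: the lowest bids.* Suppose that $K\not\equiv1$. Then $K(z)=1+\gamma z^{1-k}+O(z^{-k})$ at infinity, for an integer $k\ge2$ and a real $\gamma\ne0$. For large $x$, $K-1$ is the Laplace transform of an exponential polynomial $g$ on $[0,\infty)$, with $g(y)\sim\gamma y^{k-2}/(k-2)!$ at zero. Therefore

$$\tilde h_n=h_n+g*h_n,\qquad \tilde H_n=H_n+g*H_n.$$

Put $m=n-1$ and $e_m=1/[(m+1)\cdots(m+k)]$. The beta integral gives, as $b\to0$,

$$\frac{\tilde H_n}{H_n}=1+n\gamma e_mb^{k-1}+o(b^{k-1}),\qquad \frac{\tilde h_n}{h_n}=1+(n+k-1)\gamma e_mb^{k-1}+o(b^{k-1}).$$

Let $r_n=R_n\circ G_n=nH_n/(mh_n)$. It follows that

$$\frac{\tilde G_n}{G_n}=1+\gamma e_mb^{k-1}+o(b^{k-1}),\qquad \frac{\tilde r_n}{r_n}=1-(k-1)\gamma e_mb^{k-1}+o(b^{k-1}).$$

Equation (1) reads $v(G_n)=b+\phi(r_n)$, and likewise with tildes. Moreover, $v'(0)G_n(b)\sim b(m+\rho)/m$ and $r_n(b)\sim b/m$. Subtracting the two equations and applying the mean value theorem,

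$$\begin{aligned}(\tilde\phi-\phi)(r_n)-(\tilde v-v)(G_n)&=[\tilde v(\tilde G_n)-\tilde v(G_n)]-[\tilde\phi(\tilde r_n)-\tilde\phi(r_n)]\\&=\gamma e_m\frac{m+k\rho}{m}\,b^k+o(b^k).\end{aligned}$$

Set $b=b_n(\alpha)$ and $t=v'(0)\alpha$. Then $b\sim mt/(m+\rho)$ and $R_n(\alpha)\sim t/(m+\rho)$, so

$$(\tilde\phi-\phi)(R_n(\alpha))-(\tilde v-v)(\alpha)=\frac{\gamma\,\Psi(m)}{(m+\rho)^k}\,t^k+o(t^k),\qquad \Psi(m)=\frac{m^{k-1}(m+k\rho)}{(m+1)\cdots(m+k)}.\tag{5}$$

Subtract (5) at $q$ from (5) at $p$. Since $(p-1+\rho)^{-k}\ne(q-1+\rho)^{-k}$, there is a real $B$ such that $\eta(u)=\tilde\phi(u)-\phi(u)-\gamma Bu^k$ satisfies $\eta(R_p)-\eta(R_q)=o(t^k)$. Lemma A.2 gives $\eta(u)=o(u^k)$.

Returning to (5), the ratio $(v-\tilde v)(\alpha)/(\gamma t^k)$ has a limit $A$. This limit cannot depend on $n$. Hence

$$\Psi(m)=A(m+\rho)^k+B\qquad\text{whenever }m+1\in\mathcal I.\tag{6}$$

*Step 4: four sizes.* Each solution $m$ of (6) is a positive root of

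$$P(m)=\big[A(m+\rho)^k+B\big](m+1)\cdots(m+k)-m^k-k\rho m^{k-1}.$$

This polynomial is not zero, because $P(-1)=0$ requires $k\rho=1$ and $P(-2)=0$ requires $k\rho=2$.

The nonconstant coefficients of $A(m+\rho)^k+B$ share the sign of $A$, so its coefficients change sign at most once. Multiplication by $m+j$ with $j>0$ preserves this property. The coefficients of the product in $P$ are therefore nonpositive on an initial or final block of degrees, possibly empty, and nonnegative elsewhere.

Subtracting $m^k+k\rho m^{k-1}$ lowers two adjacent coefficients, which leaves at most three sign changes. By Descartes' rule of signs, $P$ has at most three positive roots. This proves part 1.

*Step 5: three sizes.* Equation (6) requires the determinant with rows $(1,(m+\rho)^k,\Psi(m))$, $m+1\in\mathcal I$, to vanish. For each $k$, this determinant is a polynomial in $\rho$. It suffices to show that it is nonzero at $\rho=0$.

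If it vanished there, $e_m-Bm^{-k}$ would take one value at three positive points, for some $B$. Its derivative in $m$ would then vanish twice. But that derivative, multiplied by $m^{k+1}$, equals

$$kB-\Big(\prod_{j=1}^k\frac{m}{m+j}\Big)\sum_{j=1}^k\frac{m}{m+j},$$

which is strictly decreasing. So each $k$ contributes finitely many exceptional values of $\rho$. This proves part 2.

*Step 6: risk neutrality.* Here $\rho=1$ and $\tilde\phi=\phi$, so $B=0$. Equation (6) at sizes $p$ and $p+1$ reduces to

$$(p-1)^{k-1}(p+1)^k(p+k-1)=p^{2k}.$$

This is impossible, since $p+1$ does not divide $p^{2k}$. □

### A.3 Proof of Theorem 2

**Part 1.** The argument uses only (3), coprimality, and the $p$-regularity of $h_p$ and $\tilde h_p$.

By coprimality $K$ is entire, and by (F1) it has exponential type. One integration by parts gives

$$zM_p(z)=-d_pe^{-z\bar b_p}+\int_0^{\bar b_p}h_p'(b)e^{-zb}db.$$

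On the imaginary axis, the integral is square integrable and tends to zero. The same holds with tildes. Let $T$ be the upper endpoint of $\tilde h_p$ minus $\bar b_p$. Then $K(z)-(\tilde d_p/d_p)e^{-zT}$ is square integrable on that axis.

By (F2), $K$ is the Laplace transform of a compactly supported measure $\nu$ whose only atom is at $T$. Since $\tilde h_p=\nu*h_p$, (F3) shows that $T\ge0$ and that $\nu$ is supported in $[0,T]$.

If $T>0$, then $K(x)\to\nu(\{0\})=0$ as $x\to+\infty$. This contradicts $p$-regularity, under which $K(x)$ has a positive limit. Hence $T=0$, and $K\equiv K(0)=1$.

**Part 2.** The set $\Xi_S$ is a $G_\delta$ subset of a Fréchet space, so it is a Baire space. Fix a closed disc in $\mathbb C$. By Lemma A.1, the pairs with no common zero in the disc form an open set. It remains to show that this set is dense.

First arrange that $R_p$ has a unique maximizer $\alpha^*\in(0,1]$. To do so, add to $R_p$ a small smooth bump that vanishes near zero and peaks only at one chosen maximizer. Then redefine $b_p$ and $v$ by (1). Since $R_p=\lambda(v-b_p)$ is $C^{S+1}$, this is a small change in $\Xi_S$.

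Let $z_0$ be a common zero in the disc. It is not real, because $M_p>0$ on $\mathbb R$. Choose $u_0\in(\max R_q,\bar R)$. Let $\eta$ be smooth, nondecreasing, eventually constant, zero on $[0,u_0]$ and positive afterwards. For small $\epsilon>0$, the pair

$$\big(\phi-\epsilon\eta,\;v-\epsilon\eta(R_p)\big)$$

belongs to $\Xi_S$ and leaves $b_p$ unchanged. By Lemma A.1, its size-$q$ bid function equals $b_q$ near zero and has gains below $\phi(u_0)$. It therefore solves

$$\alpha b'=(q-1)\lambda\big(v-\epsilon\eta(R_p)-b\big).$$

Differentiate in $\epsilon$ at zero and solve the resulting linear equation. With $a(\alpha)=(q-1)\lambda'(v-b_q)/\alpha>0$ and $w(\alpha)=q\alpha^{q-1}e^{-z_0b_q(\alpha)}$, this gives

$$\frac{d}{d\epsilon}M_q(z_0)=z_0\int_0^1a(t)\,\eta(R_p(t))\,\psi(t)\,dt,\qquad \psi(t)=\int_t^1e^{-\int_t^\alpha a}\,w(\alpha)\,d\alpha.\tag{7}$$

As $u_0\uparrow\bar R$, the support of $\eta(R_p)$ shrinks to $\alpha^*$. If $\psi(\alpha^*)\ne0$, then (7) is nonzero for $u_0$ close to $\bar R$.

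If $\psi(\alpha^*)=0$, the upper limit in the integral defining $\psi$ can be replaced by $\alpha^*$. Near $\alpha^*$, $\operatorname{Im}[w(\alpha)/w(\alpha^*)]$ has the sign of $(\alpha^*-\alpha)\operatorname{Im}z_0$. Hence $\operatorname{Im}[\psi(t)/w(\alpha^*)]$ has the sign of $\operatorname{Im}z_0$ for all nearby $t\neq\alpha^*$, and (7) is again nonzero.

A small $\epsilon$ thus removes the common zero $z_0$. It creates no new one in the disc, because $M_p$ is unchanged and has finitely many zeros there. Finitely many repetitions prove density.

**Part 3.** Start from the benchmark $\phi(u)=u/2$, $v(\alpha)=\alpha$.

**Lemma A.3.** *Every $C^\infty$ pair $(b_p,b_q)$ that vanishes at zero and lies in a sufficiently small open $C^2$ neighborhood of the benchmark pair is generated by some $C^\infty$ pair $(\phi,v)\in\Xi_S$.*

First create a common zero. The benchmark $M_p$ has infinitely many zeros. Otherwise (F1) would make it an exponential times a polynomial, contrary to $x^pM_p(x)\to c_p$. Along these zeros, Lemma 1 gives

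$$x=\ell_p\log\omega+O(1),\qquad |M_q(z)|\le Ce^{-x\bar b_q}/|z|.$$

Let $\zeta$ be a smooth probability density with compact support in $(0,\bar b_q/2)$. Add $g(b)=\zeta(b)\operatorname{Re}(\gamma e^{zb})$ to $H_q$, where $\gamma\in\mathbb C$. This adds to $M_q(z)$ the quantity

$$\frac z2\Big(\gamma+\bar\gamma\int\zeta(b)e^{-2ib\operatorname{Im}z}db\Big).$$

The integral tends to zero, so some $\gamma=O(e^{-x\bar b_q}/|z|^2)$ cancels $M_q(z)$. Then $\|g\|_{C^2}=O(e^{-x\bar b_q/2})\to0$. By Lemma A.3, we obtain a smooth pair $(\phi,v)$ with a common zero $z_0$ satisfying $|\operatorname{Im}z_0|>\operatorname{Re}z_0>0$.

Next move this zero. Put $J_w(z)=(1-z/w)(1-z/\bar w)$ and $K=J_{z_1}/J_{z_0}$, with $z_1\ne z_0$ close to $z_0$. Then $K-K(\infty)$ is the Laplace transform of $g_1(y)=\operatorname{Re}(\gamma_1e^{z_0y})$ on $y\ge0$. As $z_1\to z_0$, we have $K(\infty)\to1$ and $\gamma_1\to0$.

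Define $\tilde h_n=K(\infty)h_n+g_1*h_n$. It vanishes beyond $\bar b_n$ because $M_n(z_0)=0$. Its transform is $KM_n$, so it integrates to one. On $[0,\bar b_n]$, the function $\tilde H_n(b)/b^n$ is smooth and converges, with all derivatives, to $H_n(b)/b^n$. By Lemma A.3, $(\tilde h_p,\tilde h_q)$ also comes from a smooth pair.

Finally, let $\mu$ and $\tilde\mu$ have Laplace transforms $J_w(z)/(1+z/\epsilon)^3$, with $w=z_1$ and $w=z_0$ respectively. Each inverse transform is $\epsilon^3e^{-\epsilon\theta}/2$ times a quadratic in $\theta$. As $\epsilon\to0$, the coefficients of this quadratic converge to those of

$$\theta^2-\frac{4\operatorname{Re}w}{|w|^2}\,\theta+\frac2{|w|^2},$$

whose discriminant is negative. So for small $\epsilon$, $\mu$ and $\tilde\mu$ are distinct probability measures. By construction, $\mu*h_n=\tilde\mu*\tilde h_n$ for $n=p,q$. □

### A.4 Proof of Lemma 2

By Plancherel's identity, the $n$th summand of $Q$ is

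$$(2\pi)^{-1/2}\big\|\chi(t)\,(\tilde M_pM_n-\tilde M_nM_p)(it)\big\|_{L^2(dt)}.\tag{8}$$

**Part 1.** By the Arzelà–Ascoli theorem, any subsequence has a further subsequence along which $\tilde v$, $\tilde b_n$ and $\tilde\phi|_{[0,\bar C+1]}$ converge in $C^S$. The limits satisfy (1). After the limit of $\tilde\phi$ is modified beyond $\bar C$, they define an element of $\Xi_{S-1}$.

Since $\chi\ne0$ near zero, (8) shows that the limit satisfies (3). As $S-1\ge q$, Appendix A.2 or part 1 of Appendix A.3 gives $K\equiv1$. Thus every limit of $\tilde b_n$ is $b_n$.

**Part 2.** From now on $n\in\{p,q\}$, and constants do not depend on the candidate. Put

$$\Delta_n=\tilde b_n-b_n,\qquad T_n=\Delta_n(1),\qquad T=|T_p|+|T_q|,\qquad \Gamma=\tilde M_pM_q-\tilde M_qM_p,$$

$$\delta=\max_n\|\Delta_n\|_{C^{q+1}},\qquad \delta_0=\max_n\int_0^1|\Delta_n|\,n\alpha^{n-1}d\alpha,\qquad \varepsilon=\sup_{t\in\mathbb R}|\Gamma(it)|.$$

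Note that $\delta_0=\max_n\|\tilde H_n-H_n\|_{L^1}\le\delta$. By part 1 and the bounds defining $\mathcal T$, we may assume that $\delta>0$ is as small as needed.

*Step 1: an expansion.* Let $b^\theta=b_n+\theta\Delta_n$ for $\theta\in[0,1]$. Then

$$\tilde M_n-M_n=-z\int_0^1\!\!\int_0^1n\alpha^{n-1}\Delta_n(\alpha)\,e^{-zb^\theta(\alpha)}\,d\alpha\,d\theta.$$

Change variables to $b=b^\theta(\alpha)$ and integrate by parts $n+1$ times. The amplitude $n\alpha^{n-1}\Delta_n/(b^\theta)'$ vanishes to order $n$ at zero, and its derivatives up to order $n+1$ are $O(\delta)$. For $|x|T\le1$, we obtain

$$\tilde M_n-M_n=T_n\int_0^1\frac{n}{(b^\theta)'(1)}\,e^{-z(\bar b_n+\theta T_n)}d\theta+O\big(\delta\omega^{-n}(1+X_n)\big).\tag{9}$$

For $|z|\le1$, this holds because every term is $O(\delta)$. Also, $n/(b^\theta)'(1)=d_n+O(\delta)$.

In the same region, (9) and (F4) give

$$|\tilde M_n-M_n|\le C(\delta+T\omega)\,\omega^{-n}(1+X_n),\qquad |\Gamma|\le C\varepsilon N^2.\tag{10}$$

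In addition, $|\Gamma|\le\varepsilon$ when $x\ge0$.

*Step 2: the upper endpoints.* There are constants $r_0\geq1$ and $c_0\in(0,1]$ such that

$$rT\le C(\delta+\varepsilon r^{p+q})\qquad\text{whenever }r\ge r_0\text{ and }rT\le c_0.\tag{11}$$

To see this, consider two points with $|z|=r$. The first is $z=ir$, where $X_p$ and $X_q$ tend to infinity with $r$. The second has $x=\frac12(\ell_p+\ell_q)\log\omega$, so that $X_p\to0$ and $X_q\to\infty$.

At both points, Lemma 1 gives $|M_n|\asymp\omega^{-n}(1+X_n)$. Writing $D_n=(\tilde M_n-M_n)/M_n$, we get

$$|D_p-D_q|=\frac{|\Gamma|}{|M_pM_q|}\le C\varepsilon r^{p+q}.$$

Take $r_0$ large, and take $c_0$ and $\delta$ small. Where $X_n$ is large, (9) and Lemma 1 give $|D_n+zT_n|\le r|T_n|/10+C\delta$. Where $X_p$ is small, they give $|D_p|\le r|T_p|/10+C\delta$.

The first point therefore bounds $r|T_p-T_q|$, and the second bounds $r|T_q|$, each by $rT/10+C(\delta+\varepsilon r^{p+q})$. Since $T\le|T_p-T_q|+2|T_q|$, (11) follows.

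*Step 3: an approximate common factor.* By Lemma 1 and coprimality,

$$\Sigma=\omega^{2p}|M_p|^2+\omega^{2q}|M_q|^2\asymp N^2\quad\text{on all of }\mathbb C.$$

Let $A_n=\omega^{2n}\overline{M_n}/\Sigma$, so that $A_pM_p+A_qM_q=1$. The functions $\omega$ and $N$ vary by bounded factors on unit discs. Cauchy's estimate thus gives $\omega^n|M_n'|\le CN$, and hence $|A_n|+|\nabla A_n|\le C\omega^n/N$.

Define $\mathcal K=A_p(\tilde M_p-M_p)+A_q(\tilde M_q-M_q)$. Then $\mathcal K(0)=0$. With $\bar\partial=\partial/\partial\bar z$, direct calculation gives

$$\bar\partial\mathcal K=(A_q\bar\partial A_p-A_p\bar\partial A_q)\,\Gamma,$$

$$\tilde M_p-M_p=\mathcal KM_p+A_q\Gamma,\qquad \tilde M_q-M_q=\mathcal KM_q-A_p\Gamma.\tag{12}$$

Let $r$ be as in (11), and put $a=p+q+1$. On the disc $|z|\le r$, (10) and (11) give

$$|\mathcal K|\le C(\delta+\varepsilon r^{a-1}),\qquad |\bar\partial\mathcal K|\le C\varepsilon r^{a-1}.$$

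By the Cauchy–Pompeiu formula, $\mathcal K$ differs from a holomorphic function on this disc by at most $2r\sup|\bar\partial\mathcal K|\le C\varepsilon r^a$. Schwarz's lemma then yields

$$|\mathcal K(z)|\le C(\delta|z|/r+\varepsilon r^a),\qquad |z|\le r.$$

Since $|M_n(it)|\le C/\omega$, (12) gives

$$|\tilde M_n(it)-M_n(it)|\le C(\delta/r+\varepsilon r^a)\tag{13}$$

for $|t|\le r$. For $|t|>r$, (10) bounds the left side by $C(T+\delta/r)$. So by (11), inequality (13) holds for all real $t$.

The Fourier transform of $\tilde H_n-H_n$ is $(\tilde M_n-M_n)(it)/(it)$. The numerator vanishes at zero. By (F4) and Cauchy's estimate, its derivative also obeys (13). Plancherel's identity and the bounded support of $\tilde H_n-H_n$ now give

$$\delta_0\le C(\delta/r+\varepsilon r^a).\tag{14}$$

*Step 4: the choice of $r$.* Take $r=C_1\delta/\delta_0$, with $C_1\ge r_0$ large.

If $rT\le c_0$, then (14) gives $\delta_0\le C\varepsilon r^a$. Otherwise, apply (11) at the radius $c_0/T$, which lies in $[r_0,r]$ because $T\le2\delta$ is small. This gives $c_0\le C(\delta+\varepsilon r^a)$, and again $\delta_0\le C\varepsilon r^a$. In both cases,

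$$\varepsilon/\delta\ge c\,(\delta_0/\delta)^{p+q+2}.\tag{15}$$

*Step 5: from $\varepsilon$ to $Q$.* The function $\Gamma$ is the transform of a function with uniformly bounded support, so $\varepsilon\le C\|\Gamma(i\cdot)\|_{L^2}$. By (10), $|\Gamma(it)|\le C\delta/\omega$.

Split the integral at $|t|=J\geq1$. Assumption 3 and (8) give $\varepsilon\le C(J^\beta Q+\delta J^{-1/2})$. Take $J=C_2(\delta/\varepsilon)^2$ with $C_2$ large, and use (15). The result is

$$Q/\delta\ge c\,(\varepsilon/\delta)^{2\beta+1}\ge c\,(\delta_0/\delta)^{\kappa/(2q+1)}.\tag{16}$$

*Step 6: interpolation.*

**Lemma A.4.** *For $0<\sigma\le1/2$ and $0\le j\le S$,*
$$\sigma^j\|\Delta_n^{(j)}\|_{[0,1]}\le C(\sigma^{-q}\delta_0+\sigma^{S+1}).$$

Take $\sigma=\delta_0^{1/(S+q+1)}$. Then $\|\Delta_n\|_{C^1}\le C\sigma^S$ and $\delta\le C\sigma^{S-q}$. Hence $\delta_0/\delta\ge c\sigma^{2q+1}$, and (16) gives

$$Q\ge c\,\delta_0\,(\delta_0/\delta)^{\kappa/(2q+1)-1}\ge c\,\sigma^{S+\kappa-q}\ge c\,\sigma^{S+\kappa}.$$

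This proves the claim. □

### A.5 Proof of Theorem 3

Probabilities are outer probabilities if the chosen minimizer is not measurable.

Uniformly over $\mathcal T$, $|\tilde M_n(it)|\le C/(1+|t|)$. Let $e_n(t)$ be the error in the empirical characteristic function of the $L_n$ prices observed at size $n$. Then $E[|e_n(t)|^2\mid L_n]\le1/L_n$ when $L_n\geq1$. By Plancherel's identity,

$$\sup_{\mathcal T}|\hat Q-Q|\le C\sum_n\big\|e_n(t)/(1+|t|)\big\|_{L^2}=O_P(L^{-1/2}).$$

Since $Q$ vanishes at the truth, $Q(\hat\phi,\hat v)=O_P(L^{-1/2})$. Lemma 2 then gives consistency, or the stated rate, for $\eta=\max_{n\in\{p,q\}}\|\hat b_n-b_n\|_{C^1}$.

Both $|\hat b_n-b_n|$ and $|\hat R_n-R_n|$ are at most $\eta\alpha$. Because $\hat\phi$ is 1-Lipschitz, (1) gives

$$|(\hat\phi-\phi)(R_p)-(\hat\phi-\phi)(R_q)|\le4\eta\alpha\le C\eta R_p.$$

By Lemma A.2, $|\hat\phi(u)-\phi(u)|\le C\eta u$ on $[0,\bar R]$. Equation (1) then gives $\|\hat v-v\|_{[0,1]}\le C\eta$.

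For $y\le y_0$ and small $\eta$, the point $u=\hat\lambda(y)$ lies in $[0,\bar R]$ and satisfies $|\phi(u)-y|\le C\eta u$. Thus $|u-\lambda(y)|\le C\eta u$, which is the same as $|1/\hat\lambda-1/\lambda|\le C\eta/\lambda$. Integration gives $|\log\hat U-\log U|\le C\eta|\log U|$ on $(0,y_0]$. Since $U\le1$ there, $|\hat U-U|\le C\eta$.

Finally, the standard interpolation inequality and the $C^{S+1}$ bound give

$$\|\hat v'-v'\|_{[0,1]}\le C\eta^{S/(S+1)}\le C\eta^{(S-1)/S}.$$

The result for $\hat f$ follows from $f=1/(v'\circ v^{-1})$. □

### A.6 Proof of Theorem 4

*Identification.* Let $\Phi$ be the c.d.f. of $\max_kZ_k$. It is $w^n$ times a smooth positive function, and $\Phi'>0$ on $(0,\bar v_n]$. Since $H_n=\Phi\circ s^{-1}$, the density $h_n$ is $n$-regular, and $G_n$ is smooth with positive derivative. Part 1 of Appendix A.3 therefore identifies every $H_n$, and hence $\mu$.

*An inequality from affiliation.* The pair $(Z_1,\max_{k>1}Z_k)$ is affiliated (Milgrom and Weber, 1982). Its density $g$ thus satisfies $g(u,w)g(w,y)\le g(w,w)g(u,y)$ for $u,y\le w$. By symmetry, $\int_0^wg(u,w)du=(n-1)\Phi'(w)/n$. Integrating the inequality over $u$ and $y$ gives

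$$\Lambda\ge\frac{n-1}{n}\,\frac{\Phi'}{\Phi}.\tag{17}$$

Together with (4) and $\lambda(y)\ge y$, this implies $\xi_n(s(w))\ge w$.

*The bounds.* Condition on $\Theta=\theta$, and put $a=r-\theta$. If $a\le0$, both conditional bounds are equalities.

Suppose $a>0$. Every sale earns at least $r-v_0\ge0$. Whenever the no-reserve price is at least $r$, the object still sells, at a weakly higher price. This proves the lower bound.

The upper bound is immediate when $a\ge\bar v_n$, since profit is then zero. So let $0<a<\bar v_n$, and put $t=s(a)$ and $D=s_a-s\ge0$. By (4) and $\lambda'\ge1$, we have $D'\le-\Lambda D$. By (17),

$$D(w)\le(a-t)\,[\Phi(a)/\Phi(w)]^{1-1/n}.$$

Integrating against $d\Phi$ shows that conditional profit is at most

$$\pi(t)=\int_t^{\bar b_n}(\theta+b-v_0)\,dH_n(b)+n(a-t)\big[H_n(t)^{1-1/n}-H_n(t)\big].$$

In the risk-neutral independent model, all these inequalities are equalities, and the cutoff is $t^*=\xi_n^{-1}(a)$. In the true model $\xi_n(t)\ge a$, so $t\ge t^*$. For $b\ge t^*$,

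$$\pi'(b)=-h_n(b)\Big\{r-v_0+(n-1)\big[H_n(b)^{-1/n}-1\big]\big[\xi_n(b)-a\big]\Big\}\le0.$$

Hence $\pi(t)\le\pi(t^*)$. Integration over $\theta$ proves the upper bound.

*Sharpness.* Put $b=G_n^{-1}$. For $\rho\in(0,1]$, take $\phi(u)=\rho u$ and independent private components with quantile function $v_\rho=(1-\rho)b+\rho\,\xi_n\circ b$. Leave $\mu$ and the other auction sizes unchanged. By (1), this model satisfies Assumption 4 and generates the observed prices.

If $v_\rho(\alpha_\rho)=a$, the reserve excludes ranks below $\alpha_\rho$. It raises the bid at each higher rank $\alpha$ by

$$[a-b(\alpha_\rho)]\,(\alpha_\rho/\alpha)^{(n-1)/\rho}\le C\rho.$$

By dominated convergence, profit is continuous in $\rho$. It equals the upper bound at $\rho=1$. Since $v_\rho\to b$ uniformly, it tends to the lower bound as $\rho\to0$. □

## B Appendix: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma A.1

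At a positive maximum of $\tilde b_n-b_n$, we have $\alpha>0$ and $\tilde R_n\ge R_n$. By (1) and the monotonicity of $\tilde\phi$,

$$\tilde b_n-b_n\le(\tilde v-v)+(\phi-\tilde\phi)(R_n)$$

at that point. At a negative minimum, both inequalities are reversed. □

### B.2 Proof of Lemma A.2

Given $u\le u_0$, choose $\alpha$ with $R_p(\alpha)=u$, and put $u'=R_q(\alpha)\le\vartheta u$. Then $|\eta(u)|\le au^k+|\eta(u')|$. Iterate, and use the continuity of $\eta$ at zero. □

### B.3 Proof of Lemma A.3

Near the benchmark, $R_p$ is a diffeomorphism onto $[0,\bar R]$. Put $J=R_q\circ R_p^{-1}$ and $D=(b_q-b_p)\circ R_p^{-1}$. Both vanish at zero. At the benchmark, $J'$ and $D'$ are constants with $0<J'<1$ and $D'/(1-J')=1/2$. Nearby, they are uniformly close to these constants.

Define $\phi=\sum_{t\ge0}D\circ J^t$, where $J^t$ is the $t$th iterate. By the chain rule and induction on the order, every derivative of $J^t$ decays geometrically in $t$. So $\phi$ is smooth, and $\phi'$ is uniformly close to $1/2$.

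By construction, $\phi(R_p)-\phi(R_q)=b_q-b_p$. Thus $v=b_p+\phi(R_p)$ has a positive derivative and satisfies (1) at both sizes. Extend $\phi$ smoothly to a bijection of $[0,\infty)$ with $0<\phi'\le1$, and apply Lemma A.1. □

### B.4 Proof of Lemma A.4

Given $\alpha$, choose an interval $A\subset[\sigma,1]$ of length $\sigma$ within distance $\sigma$ of $\alpha$. Then $\int_A|\Delta_n|\le\sigma^{1-q}\delta_0$.

Let $P$ be the Taylor polynomial of $\Delta_n$ of degree $S$ at $\alpha$. On $A$, $|\Delta_n-P|\le C\sigma^{S+1}$. Equivalence of norms on polynomials of degree at most $S$ gives, after rescaling,

$$\sigma^j|P^{(j)}(\alpha)|\le C\sigma^{-1}\int_A|P|.$$

Combining the three inequalities proves the lemma. □

## References

A. Aradillas-López, A. Gandhi, and D. Quint. Identification and inference in ascending auctions with correlated private values. *Econometrica*, 81:489–534, 2013.

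J. Cho, Y. Luo, and R. Xiao. Deconvolution from two order statistics. arXiv:2403.17777, 2024.

S. Grundl and Y. Zhu. Identification and estimation of risk aversion in first-price auctions with unobserved auction heterogeneity. *Journal of Econometrics*, 210:363–378, 2019.

S. Grundl and Y. Zhu. Robust inference in first-price auctions: overbidding as an identifying restriction. *Journal of Econometrics*, 235, 2023.

E. Guerre and Y. Luo. Nonparametric identification of first-price auction with unobserved competition: a density discontinuity framework. arXiv:1908.05476, version of May 2026.

E. Guerre, I. Perrigne, and Q. Vuong. Nonparametric identification of risk aversion in first-price auctions under exclusion restrictions. *Econometrica*, 77:1193–1227, 2009.

P. A. Haile and E. Tamer. Inference with an incomplete model of English auctions. *Journal of Political Economy*, 111:1–51, 2003.

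C. Hernández, D. Quint, and C. Turansick. Estimation in English auctions with unobserved heterogeneity. *RAND Journal of Economics*, 51:868–904, 2020.

L. Hörmander. Generators for some rings of analytic functions. *Bulletin of the American Mathematical Society*, 73:943–949, 1967.

Y. Hu, D. McAdams, and M. Shum. Identification of first-price auctions with non-separable unobserved heterogeneity. *Journal of Econometrics*, 174:186–193, 2013.

P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

E. Krasnokutskaya. Identification and estimation of auction models with unobserved heterogeneity. *Review of Economic Studies*, 78:293–327, 2011.

B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

P. R. Milgrom and R. J. Weber. A theory of auctions and competitive bidding. *Econometrica*, 50:1089–1122, 1982.

G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*, 43:2982–2993, 1995.

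F. Zincenko. Nonparametric estimation of first-price auctions with risk-averse bidders. *Journal of Econometrics*, 205:303–335, 2018. Cited from the version of April 25, 2016.
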